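# A short NP-hardness proof for scheduling under a non-reversible energy source

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the scheduling of preemptive activities with time windows on a discrete horizon, where each period is charged a cost that depends on its total energy demand. Ngueveu, Artigues and Lopez showed that this problem is NP-hard for a single source whose efficiency function is concave, has two linear pieces and is part of the input. We obtain this theorem, in the strong sense, from the equality case of one inequality: the total cost is at least the total demand. The proof uses constant slopes and needs neither a large penalty nor an integrality argument. When demands may be rational, the same inequality gives NP-hardness for every fixed cost function whose best ratio of demand to cost is attained at a largest demand, provided that this ratio and this demand are rational. We also give a short validity proof for the extended formulation of the problem.

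**Keywords:** energy-aware scheduling, piecewise-linear costs, NP-hardness, bin packing, extended formulation

**Mathematics Subject Classification:** 90B35, 68Q17, 90C27

## 1 Introduction

The cost of energy is often not proportional to the amount used. Under an inclining block tariff, for example, a customer pays a basic rate up to a threshold in each period and a higher rate on the excess. The bill then depends on which activities run together. Ngueveu, Artigues and Lopez [10] studied the resulting scheduling problem for non-reversible sources, which supply energy but cannot take it back.

The main complexity theorem of [10], Theorem 3.4 there, states that one source with a two-piece concave efficiency function already makes the problem NP-hard. Our purpose is to simplify its proof. The idea can be read from the tariff: the bill is never less than the total demand charged at the basic rate, and it equals this amount exactly when no period exceeds the threshold. Deciding whether this can be achieved is bin packing.

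The contributions are as follows. First, we prove the theorem in this way, in the strong sense, with unit durations, integer demands and a common time window. Second, we show that with rational demands the function need not be part of the input. Any fixed inclining block tariff with rational data, a positive basic rate and at least two distinct rates will do. Third, we give a short proof of the other central statement of [10], Theorem 4.1 there, on the validity of the extended formulation. This last proof applies a standard fact about binary programs, and we claim no novelty for that fact.

Section 2 reviews the earlier proofs. Section 3 defines the problem and proves the hardness results. Section 4 deals with the extended formulation, and Section 5 concludes. Theorem numbers of [10] refer to its preprint version.

## 2 Literature review and comparison of the reductions

The closest work is the proof in [10], from which we keep the encoding of items as activities and bins as periods. For $B$ bins of capacity $C$, that proof charges a demand $z$ the cost $z/C$ when $z\le C$, and $1+(B-1)(z-C)$ otherwise. It then asks for a total cost of at most $B$. The two directions use separate estimates. A packing costs at most 1 in each period. An overloaded period has, by integrality, a demand of at least $C+1$, and the slope $B-1$ makes it consume the whole budget.

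Some harmless degenerate cases must also be set aside. A single item of size $C+1$ costs exactly $B$ although it cannot be packed, and for $B=1$ the function is not invertible.

These steps are needed because the budget $B$ may exceed the cost of a packing, so the penalty has to outweigh the slack. We use a budget with no slack, for which any positive penalty is enough.

| | Proof in [10] | Proof of Theorem 3.1 |
|---|---|---|
| Slopes of the cost | $1/C$ and $B-1$ | $1$ and $2$ |
| Budget | number of bins | total demand |
| Equivalence | two separate estimates | one equality case |
| Integrality of the sizes | used | not used |
| Exceptions to the equivalence | must be excluded | none |

Related reductions exist for other models. Koutsopoulos and Tassiulas [7] relate non-preemptive scheduling with convex costs to bin packing, with durations acting as item sizes. Liu, Liu and Wong [9, Section 6.3] reduce Partition to the scheduling of unit-length jobs under the cost $z^\alpha$, $\alpha>1$. Their budget is also tight, being reached by two periods of equal load. Their cost is strictly convex rather than piecewise linear, and a reduction from Partition does not give strong NP-hardness.

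The observation that zero total overflow characterizes a packing is classical. It underlies the hardness of bin packing with extendable bins, studied by Dell'Olmo, Kellerer, Speranza and Tuza [2], where a bin of load $z$ costs $\max\{C,z\}$. Our cost is $z-C+\max\{C,z\}$, so our instances are instances of that problem up to an additive constant. We use no result on that problem. What we add is the remark that this choice of cost and budget removes all the estimates from the proof in [10].

The demand of best efficiency used in Theorem 3.2 is the analogue of the critical speed of Irani, Shukla and Gupta [5]. For speed scaling with a sleep state, Kumar and Shannigrahi [8] similarly replaced an instance-dependent function by a fixed one. Finally, the relation between the integrality of original and master variables in Dantzig-Wolfe reformulations is discussed in [1, 6, 11].

## 3 Problem statement and complexity analysis

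An instance has a horizon $\mathcal T=\{1,\dots,|\mathcal T|\}$ and a set of activities $\mathcal A=\{1,\dots,n\}$. Activity $i$ has a duration $p_i$, a demand $b_i>0$ per period and a window $[r_i,d_i[$. The source has an efficiency function $\rho$. We write $g=\rho^{-1}$, so that covering a demand $z\ge0$ costs $g(z)$, with $g(0)=0$.

Let $x_{it}=1$ if activity $i$ runs in period $t$, and let $z_t=\sum_{i\in\mathcal A} b_ix_{it}$ be the *load* of period $t$. The problem is

$$\text{(P)}\qquad \min\ \sum_{t\in\mathcal T} g(z_t) \tag{1}$$

subject to

$$\sum_{t\in\mathcal T}x_{it}\ge p_i,\qquad \forall i\in\mathcal A \tag{2}$$

$$x_{it}\in\{0,1\},\quad x_{it}=0\ \text{ if } t\notin[r_i,d_i[,\qquad \forall i\in\mathcal A,\ t\in\mathcal T. \tag{3}$$

The objective (1) is the total energy cost. Constraints (2) enforce the durations, and constraints (3) the windows. A feasible $x$ is called a *schedule*. The compact model of [10] also lets an activity run outside its window without being credited for it. This does not change the optimum when $g$ is nondecreasing, and it cannot happen in our reductions, where every window is the whole horizon.

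We rely only on the strong NP-completeness of two standard problems [3, 4].

- **Bin Packing.** Given positive integers $b_1,\dots,b_n,C,B$, can the $b_i$ be distributed among $B$ bins so that each bin has total at most $C$? We may take $B\le n$, since further bins are useless.
- **3-Partition.** Given positive integers $s_1,\dots,s_{3B},K$ with $K/4<s_i<K/2$ and $\sum_i s_i=BK$, can the $s_i$ be split into $B$ groups, each of total $K$?

The cost function of the main reduction is

$$g(z)=\max\{z,\ 2z-C\},\qquad\text{that is,}\qquad \rho(e)=\min\Bigl\{e,\ \frac{e+C}{2}\Bigr\}. \tag{4}$$

This efficiency function is increasing and concave, with two linear pieces.

As an illustration, take $C=4$, two periods and four unit activities with demands $3,2,2,1$. The grouping $\{3,1\},\{2,2\}$ costs $8$, which is the total demand. The grouping $\{3,2\},\{2,1\}$ overflows by one unit and costs $9$.

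**Theorem 3.1** *Problem (P) is strongly NP-hard for a concave efficiency function with two linear pieces that is part of the input. This holds even for the functions (4), with unit durations, integer demands and a common window.*

**Proof** Given an instance of Bin Packing, take $B$ periods and the function (4). For each item $i$, create an activity of duration 1 and demand $b_i$ that may run in any period. Every schedule satisfies

$$\sum_{t} g(z_t)\ \ge\ \sum_{t} z_t\ \ge\ \sum_{i} b_i .$$

The first inequality is tight if and only if no load exceeds $C$. The second is tight if and only if each activity runs exactly once. Hence the schedules of cost at most $\sum_i b_i$ are exactly the packings. The reduction only copies the given numbers and adds them up, so the hardness is strong. ∎

This proves Theorem 3.4 of [10]. The rest of the paper is not needed for it.

The proof only compares $g$ with a line through the origin. Convexity and piecewise linearity can therefore be dropped, and $g$ can be fixed in advance.

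**Theorem 3.2** *Fix a cost function $g$ for which there are positive rationals $\alpha$ and $C$ such that $g(z)\ge\alpha z$ for all $z\ge0$, with equality at $z=C$ and strict inequality for all $z>C$. Then (P) with this function and rational demands is NP-hard, even with unit durations and a common window.*

**Proof** Given an instance of 3-Partition, take $B$ periods and unit activities with demands $b_i=Cs_i/K$ that may run in any period. Every schedule satisfies

$$\sum_t g(z_t)\ \ge\ \alpha\sum_t z_t\ \ge\ \alpha\sum_i b_i\ =\ \alpha BC .$$

If the cost equals $\alpha BC$, then no load exceeds $C$ and each activity runs exactly once. The $B$ loads sum to $BC$, so each equals $C$, and the periods form the required groups. Conversely, such groups give $B$ loads equal to $C$, at total cost $\alpha BC$. ∎

The hypothesis says that the ratio $z/g(z)$ has maximum $1/\alpha$, and that $C$ is the largest demand attaining it. It holds for every inclining block tariff with rational data, a positive basic rate and at least two distinct rates: take for $\alpha$ the basic rate and for $C$ the first threshold at which the rate rises. It also covers non-convex costs whose ratio $z/g(z)$ has a single peak at rational coordinates.

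## 4 Extended formulation

Let $\mathcal L_t$ be the family of all sets of activities whose windows contain $t$, the empty set included. A set $l$ has cost $c_l=g(\sum_{i\in l}b_i)$. The extended formulation of [10] gives a continuous weight $y_{lt}$ to each set $l\in\mathcal L_t$:

$$\text{(EF)}\qquad\min\ \sum_{t\in\mathcal T}\ \sum_{l\in\mathcal L_t}c_l\,y_{lt} \tag{5}$$

subject to

$$x_{it}=\sum_{l\in\mathcal L_t:\ i\in l}y_{lt},\qquad\forall i\in\mathcal A,\ t\in\mathcal T \tag{6}$$

$$\sum_{t\in\mathcal T}\ \sum_{l\in\mathcal L_t:\ i\in l}y_{lt}\ge p_i,\qquad\forall i\in\mathcal A \tag{7}$$

$$\sum_{l\in\mathcal L_t}y_{lt}=1,\qquad\forall t\in\mathcal T \tag{8}$$

$$x_{it}\in\{0,1\},\quad y_{lt}\ge0,\qquad\forall i\in\mathcal A,\ t\in\mathcal T,\ l\in\mathcal L_t. \tag{9}$$

Constraints (6) link the two kinds of variables, (7) enforce the durations, and (8) distribute a unit weight in each period. Only $x$ is required to be integral.

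The validity proof in [10] introduces three auxiliary families of sets and an intermediate proposition. It is enough to look at one positive weight, using the standard fact that a binary vector is an extreme point of the unit cube.

**Theorem 4.1** *The map $(x,y)\mapsto x$ is a cost-preserving bijection from the feasible solutions of (EF) onto the schedules. In particular, every optimal solution of (EF) gives an optimal solution of (P).*

**Proof** Let $(x,y)$ be feasible and suppose that $y_{lt}>0$. By (6), (8) and (9),

$$i\in l\ \Rightarrow\ x_{it}\ge y_{lt}>0,\qquad\qquad i\notin l\ \Rightarrow\ x_{it}\le 1-y_{lt}<1 .$$

Since $x$ is binary, $l=\{i: x_{it}=1\}$. By (8), this set belongs to $\mathcal L_t$ and has weight 1, and all other sets have weight 0. Thus $x$ determines $y$ and respects the windows, (7) becomes (2), and (5) becomes (1). Conversely, given a schedule, putting weight 1 on $\{i:x_{it}=1\}$ in each period satisfies (6)–(9). ∎

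The theorem also covers several sources with costs $g_s$. Since the division of the load among sources in one period affects no other period, it suffices, as in [10], to take $g(z)=\min\{\sum_s g_s(w_s): w\ge0,\ \sum_s w_s=z\}$, provided that this minimum is attained.

## 5 Conclusions

The NP-hardness of scheduling under one source with a two-piece concave efficiency function follows from the equality case of the bound "total cost is at least total demand". The argument gives strong NP-hardness with slopes 1 and 2. With rational demands, it extends to every fixed cost function satisfying the hypothesis of Theorem 3.2.

That extension rescales the demands. It leaves open the case where the function is fixed and the demands must also be integers.
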